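# A Short Convergence Proof for the Primal-Dual Hybrid Gradient Method for TV Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Esser, Zhang and Chan [5, Theorem 5.8] for the primal-dual hybrid gradient (PDHG) algorithm applied to total variation (TV) denoising. The proof uses nonexpansiveness of the projection once and completes a square. It yields convergence of the whole primal and dual sequences, where [5] treats limit points. We keep two of the step size conditions of [5] and replace the others by the divergence of one series. This divergence follows from the conditions of [5] when the dual step sizes are bounded away from zero. Some such correction is needed, because the theorem is false as printed. Ours is exact in the following sense: if the two retained conditions hold and the series converges, then every sufficiently late tail of the step sizes fails on some denoising problem.

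## 1 Introduction

Total variation denoising is a large, nonsmooth convex problem, and it is commonly solved by first order methods. The PDHG algorithm of Zhu and Chan [11] is one of these. It alternates a projected step of size $\tau_k$ in the dual variable with a relaxation of weight $\theta_k$ in the primal variable.

Esser, Zhang and Chan [5] observed that this is a projected averaged gradient method for the dual problem. The main theorem proved there, Theorem 5.8, gives conditions on $\tau_k$ and $\theta_k$ under which limit points are optimal. Its proof applies the variational inequality for the projection at two consecutive steps to obtain a three point descent inequality. It then compares neighboring iterates along a subsequence and passes to the limit in the projection formula. We know of no other proof of this theorem. The convergence result for the modified, extrapolated algorithm [5, Theorem 4.6] is quoted there from other work and is not our subject. Short analyses of that algorithm are in [2, 8].

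Later work on the unmodified algorithm concerns other step sizes. Bonettini and Ruggiero [1] view it as an $\epsilon$-subgradient method on the primal problem, with growing dual steps and vanishing primal steps. He, You and Yuan [7] prove convergence for suitable constant steps when one of the functions is strongly convex. Tapia-Riera, Castera and Papadakis [10] treat constant steps for weakly convex-strongly concave problems.

In this paper we follow the distance to a minimizer instead of the dual objective. The coefficients that [5] obtains from its descent inequality then appear after a single expansion of a square. No limit has to be taken in the projection, and no result of [5] is used.

The general strategy is classical. Nonexpansiveness is the usual tool for gradient projection and forward-backward splitting [4], and distances to a saddle point are used for PDHG in [2, 7]. Convergence of a sequence whose distance to each solution decreases up to summable errors is the quasi-Fejér argument [3, 9]. For $\theta_k=1$, our divergence condition is the analogue of Groetsch's condition for Mann iterations [6]. The reformulation of PDHG and the coefficients $\alpha_k,\beta_k$ below are from [5]. What we add is the inequality of Lemma 3.1, the proof based on it, and the determination of the step sizes for which the theorem holds.

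The paper is organized as follows. Section 2 sets up the notation and recalls the statement from [5]. Section 3 contains the whole convergence proof. Section 4 compares the two sets of hypotheses and shows that our correction cannot be avoided. Section 5 applies the same lemma to divergent series step sizes. All remarks about [5] refer to the August 2009 report. We have not compared it with the later journal version.

## 2 Background and Notation

Let $D\in\mathbb R^{e\times m}$ be the discrete gradient, and let $X\subset\mathbb R^e$ be the product of Euclidean unit balls for which $\|u\|_{TV}=\max_{p\in X}\langle p,Du\rangle$. Norms without a subscript are Euclidean, and $\Pi_X$ is the orthogonal projection onto $X$. Given $f\in\mathbb R^m$ and $\lambda>0$, the TV denoising problem and its dual are

$$\min_{u\in\mathbb R^m}\ \|u\|_{TV}+\frac\lambda2\|u-f\|^2,\qquad\qquad \min_{p\in X}\ G(p):=\frac12\|D^Tp-\lambda f\|^2. \tag{1}$$

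The gradient $\nabla G(p)=D(D^Tp-\lambda f)$ has Lipschitz constant $L=\|D\|^2>0$. Except in Section 4.2, we use only that $X$ is nonempty, compact and convex.

Let $X^*$ be the set of minimizers of $G$ on $X$. For $\bar p\in X^*$, the vector $D^T\bar p$ is the projection of $\lambda f$ onto the convex set $D^TX$. It is therefore the same for all minimizers, and so is $\bar u=f-\frac1\lambda D^T\bar p$. Since $\nabla G(\bar p)=-\lambda D\bar u$, optimality of $\bar p$ means

$$\bar p=\Pi_X(\bar p+\tau\lambda D\bar u)\qquad\text{for all }\tau>0. \tag{2}$$

Thus $(\bar u,\bar p)$ is a saddle point of $\langle p,Du\rangle+\frac\lambda2\|u-f\|^2$ on $\mathbb R^m\times X$, and $\bar u$ solves the denoising problem.

---

**Algorithm: PDHG for TV Denoising**

$$p^{k+1}=\Pi_X\big(p^k+\tau_k\lambda Du^k\big) \tag{3a}$$

$$u^{k+1}=(1-\theta_k)u^k+\theta_k\Big(f-\frac1\lambda D^Tp^{k+1}\Big) \tag{3b}$$

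---

Here $p^0\in X$ and $u^0\in\mathbb R^m$ are arbitrary, $\tau_k>0$ and $0<\theta_k\le1$. In terms of $d^k=-\lambda Du^k$, the algorithm is the projected averaged gradient method of [5],

$$p^{k+1}=\Pi_X(p^k-\tau_kd^k),\qquad d^k=(1-\theta_{k-1})d^{k-1}+\theta_{k-1}\nabla G(p^k).$$

The initialization $d^0=\nabla G(p^0)$ used there corresponds to $u^0=f-\frac1\lambda D^Tp^0$.

For $k\ge1$ define

$$t_k=\tau_k\theta_{k-1},\qquad \alpha_k=\frac1{t_k}-\frac L2,\qquad \beta_k=\frac{1-\theta_{k-1}}{2\theta_{k-1}\tau_{k-1}},\qquad \gamma_k=\alpha_kt_k^2 .$$

The condition $\beta_k\ge0$ of [5] is our convention $0<\theta_k\le1$. We will use the identity

$$\tau_k(1-\theta_{k-1})=2t_k\beta_k\tau_{k-1}, \tag{4}$$

and the fact that $\alpha_k>0$ implies $t_k<2/L$ and $0<\alpha_kt_k<1$.

Theorem 5.8 of [5] assumes

$$\alpha_k>0,\qquad \sum_k\frac{\beta_k^2}{\alpha_k}<\infty, \tag{A}$$

$$\sum_k\frac{(\alpha_k+\beta_k)^2}{\alpha_k}=\infty,\qquad \frac{\beta_k}{\alpha_k}\to0, \tag{B}$$

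and its proof also uses $\theta_k\to1$. It asserts that every limit point $(p^\infty,d^\infty)$ of $(p^k,d^k)$ satisfies $p^\infty\in X^*$ and $d^\infty=\nabla G(p^\infty)$.

## 3 Convergence

For $\bar p\in X^*$, introduce the errors

$$z^k=D^T(p^k-\bar p),\qquad v^k=\lambda(\bar u-u^k).$$

Neither depends on the choice of $\bar p$. The primal step (3b) becomes

$$v^k=(1-\theta_{k-1})v^{k-1}+\theta_{k-1}z^k. \tag{5}$$

**Lemma 3.1.** *If $k\ge1$ and $\alpha_k>0$, then for every $\bar p\in X^*$,*

$$\|p^{k+1}-\bar p\|^2+\gamma_k\max\{\|z^k\|^2,\|v^k\|^2\}\le\|p^k-\bar p\|^2+\epsilon_k,\qquad \epsilon_k:=\frac{4\beta_k^2}{\alpha_k}\|\tau_{k-1}v^{k-1}\|^2. \tag{6}$$

*Proof.* Put $x=\tau_kv^k$ and $y=2\beta_k\tau_{k-1}v^{k-1}$. By (4) and (5), $z^k=x/t_k-y$. Since $\Pi_X$ is nonexpansive, (2) and (3a) give $\|p^{k+1}-\bar p\|\le\|p^k-\bar p-Dx\|$. Hence

$$\begin{aligned}
\|p^{k+1}-\bar p\|^2-\|p^k-\bar p\|^2&\le-2\langle z^k,x\rangle+L\|x\|^2\\
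&=-2\alpha_k\|x\|^2+2\langle x,y\rangle\\
&=\frac{\|y\|^2}{\alpha_k}-\alpha_k\Big(\|x\|^2+\Big\|x-\frac y{\alpha_k}\Big\|^2\Big).
\end{aligned}$$

The first term is $\epsilon_k$. The quantity in parentheses is at least $\|t_kv^k\|^2$, because $t_kv^k=\theta_{k-1}x$. It is also at least $\|t_kz^k\|^2$, because $t_kz^k=x-t_ky$ lies on the segment from $x$ to $x-y/\alpha_k$. □

**Theorem 3.2.** *Assume (A) and*

$$\sum_k\gamma_k=\infty. \tag{C}$$

*Then $p^k$ converges to some $p^\infty\in X^*$, $u^k\to\bar u$, and $d^k\to\nabla G(p^\infty)$.*

*Proof.* By (A), $(t_k\beta_k)^2\le\frac2L\beta_k^2/\alpha_k\to0$. So (4) gives $\tau_k=t_k+2t_k\beta_k\tau_{k-1}\le\frac2L+\frac12\tau_{k-1}$ for large $k$, and $\tau_k$ is bounded. The sequence $z^k$ is bounded because $X$ is, and then so is $v^k$ by (5). Therefore $\sum\epsilon_k<\infty$.

Summing (6) gives $\sum\gamma_k\max\{\|z^k\|^2,\|v^k\|^2\}<\infty$. By (C) and compactness, there are indices $k_j\to\infty$ with

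$$z^{k_j}\to0,\qquad v^{k_j}\to0,\qquad p^{k_j}\to p^\infty\in X.$$

Then $D^Tp^\infty=D^T\bar p$, so $G(p^\infty)=G(\bar p)$ and $p^\infty\in X^*$.

Now take $\bar p=p^\infty$. For $k\ge k_j$, (6) and (5) give

$$\|p^k-p^\infty\|^2\le\|p^{k_j}-p^\infty\|^2+\sum_{i\ge k_j}\epsilon_i,\qquad \|v^k\|\le\max\Big\{\|v^{k_j}\|,\ \sup_{i>k_j}\|z^i\|\Big\}.$$

Let $j\to\infty$. The first bound shows $p^k\to p^\infty$, hence $z^k\to0$. The second then shows $v^k\to0$. Thus $u^k\to\bar u$ and $d^k=-\lambda Du^k\to-\lambda D\bar u=\nabla G(p^\infty)$. □

The proof uses neither (B) nor $\theta_k\to1$.

## 4 Range of Parameters

### 4.1 The Original Conditions

The proof in [5] passes to a limit equation $p^\infty=\Pi_X(p^\infty-\tau d^\infty)$ with $\tau>0$. This tacitly requires that the dual steps not vanish along the subsequence considered. When they are bounded away from zero, the hypotheses of [5] imply ours. They also do so for the small, nonsummable steps mentioned there after the theorem.

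**Corollary 4.1.** *Assume (A). The conclusions of Theorem 3.2 hold in each of the following cases:*

1. *(B) holds and $\inf\tau_k>0$.*
2. *$\theta_k\to1$, $\limsup\tau_k<2/L$ and $\sum\tau_k=\infty$.*

*Proof.* The first paragraph of the proof of Theorem 3.2 uses only (A). It shows that $t_k\beta_k\to0$ and that $\tau_k$ is bounded, so $\tau_k-t_k\to0$ by (4). In case 1 it follows that $\inf t_k>0$. Since (B) implies $\sum\alpha_k=\infty$, we get (C). In case 2, $\gamma_k=t_k(1-Lt_k/2)$ is eventually at least a positive multiple of $\tau_k$, which again gives (C). □

### 4.2 Necessity of the Divergence Condition

Conditions (A), (B) and $\theta_k\to1$ alone do not imply the assertion of [5]. Let $f=0$, so that $\min_XG=0$, and let $q$ be a unit vector with $DD^Tq=Lq$. The set $X$ contains the Euclidean unit ball, so it contains $\xi q$ whenever $|\xi|\le1$. Take

$$\theta_k=1,\qquad \tau_k=\frac{2^{-k-2}}L,\qquad p^0=\frac q2,\qquad u^0=-\frac1\lambda D^Tp^0.$$

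Then $\beta_k=0$ and $0<\alpha_k\to\infty$, so (A) and (B) hold. The iterates are $p^k=\xi_kq$ with $\xi_{k+1}=(1-L\tau_k)\xi_k$. Hence $|\xi_k|\ge\frac14$ and $G(p^k)\ge L/32$ for all $k$, and no limit point is a minimizer.

Adding the hypothesis $\sum\tau_k=\infty$ does not repair the statement. If we replace $\tau_k$ by $2/L-\tau_k$ for odd $k$, then (A) and (B) still hold and $|\xi_k|$ is unchanged.

The next theorem shows that the same failure occurs whenever (C) is violated.

**Theorem 4.2.** *Assume (A) and $\sum\gamma_k<\infty$. Let $f=0$ and let $q$ be as above. For every sufficiently large $N$, the iteration (3), run for $k\ge N$ from $p^N=q/2$ and $u^N=-\frac1\lambda D^Tp^N$, satisfies $G(p^k)\ge L/32$ for all $k\ge N$. In particular, none of its limit points is a minimizer.*

*Proof.* As before, (A) gives $T=\sup\tau_k<\infty$. Since $2t_k\beta_k\le\gamma_k+\beta_k^2/\alpha_k$, the numbers

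$$\delta_k=2L\gamma_k+2LTt_k\beta_k$$

are summable. Take any $N\ge1$ with $\sum_{k\ge N}\delta_k\le\frac14$. Set $\xi_N=\eta_{N-1}=\frac12$ and, for $k\ge N$,

$$\eta_k=(1-\theta_{k-1})\eta_{k-1}+\theta_{k-1}\xi_k,\qquad \xi_{k+1}=\xi_k-L\tau_k\eta_k.$$

By (4),

$$\xi_{k+1}=(1-Lt_k)\xi_k-2Lt_k\beta_k\tau_{k-1}\eta_{k-1}.$$

Suppose $|\xi_i|\le1$ for $N\le i\le k$. Then $|\eta_{k-1}|\le1$. Since $0<Lt_k<2$, we also have

$$0\le1-|1-Lt_k|\le1-(1-Lt_k)^2=2L\gamma_k.$$

Therefore $\big||\xi_{k+1}|-|\xi_k|\big|\le\delta_k$. By induction, $\frac14\le|\xi_k|\le\frac34$ for all $k\ge N$.

It follows that the projection in (3a) is never active, and that the iterates are $p^k=\xi_kq$ and $u^k=-\frac{\eta_k}\lambda D^Tq$. Thus $G(p^k)=L\xi_k^2/2\ge L/32$. □

Conditions (A), (B) and $\theta_k\to1$ are all preserved when finitely many initial steps are discarded. So for any step sizes admitted by [5, Theorem 5.8], exactly one of the following holds:

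- Condition (C) holds. Then the asserted conclusion is true for all data and starting points, and the whole sequence converges.
- Condition (C) fails. Then every sufficiently late tail of these step sizes gives a counterexample to the printed statement.

## 5 Extension to Divergent Series Step Sizes

Theorem 5.5 of [5] uses the theory of $\epsilon$-subgradient methods to treat, among other rules, the case $\theta_k\to1$, $\tau_k\to0$, $\sum\tau_k=\infty$, without assuming (A). Lemma 3.1 covers this case directly, and does not need $\tau_k\to0$.

**Theorem 5.1.** *If $\theta_k\to1$, $\limsup\tau_k<2/L$ and $\sum\tau_k=\infty$, then $\operatorname{dist}(p^k,X^*)\to0$ and $G(p^k)\to\min_XG$.*

*Proof.* For large $k$, $\alpha_kt_k=1-Lt_k/2$ is bounded below by a positive constant. So eventually $\alpha_k>0$ and $0<\gamma_k<2/L$, and (C) holds. Since $v^k$ is bounded by (5),

$$\frac{\epsilon_k}{\gamma_k}=\Big(\frac{1-\theta_{k-1}}{\theta_{k-1}\alpha_kt_k}\Big)^2\|v^{k-1}\|^2\to0.$$

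Let $r_k=\operatorname{dist}(p^k,X^*)^2$. Taking for $\bar p$ the point of $X^*$ nearest to $p^k$ in (6) gives, for large $k$,

$$r_{k+1}\le r_k-\gamma_k\|z^k\|^2+\epsilon_k.$$

Fix $\rho>0$. On $X$, the function $D^T(p-\bar p)$ vanishes only on $X^*$. By compactness there is $c>0$ such that $\|z^k\|^2\ge2c$ whenever $r_k\ge\rho$. For large $k$ we have $\epsilon_k\le\min\{c\gamma_k,\rho\}$, and hence

$$r_k\ge\rho\ \Rightarrow\ r_{k+1}\le r_k-c\gamma_k,\qquad\qquad r_k<\rho\ \Rightarrow\ r_{k+1}<2\rho.$$

By (C), $r_k<\rho$ for some such $k$, and from then on $r_k<2\rho$. Thus $r_k\to0$. The claim about $G$ follows from its uniform continuity on $X$. □

Our results do not cover a fixed $\theta<1$ with fixed $\tau$, or the adaptive rule of [11] with $\theta_k\to0$. For these see [7] and [1], respectively.
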